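# Almost Sure Universality of Bayesian Predictions: Exact Rates from the Resolvability Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

The resolvability index bounds the expected cumulative Kullback-Leibler loss of Bayesian predictions. Sancetta (2007) derives universality from this bound and leaves almost sure convergence open. We determine which almost sure rates follow from a regular bound on the index, with no further assumption on the likelihood ratios. The answer is a necessary and sufficient series test, which differs for arbitrary, stationary and independent observations. For instance, an index of order $T^a$, $0<a<1$, guarantees a loss $o(T^a(\ln T)^\beta)$ if and only if $\beta>1$ in the first case, and if and only if $\beta>a$ in the other two. The tests also give three distinct thresholds for almost sure universality. In stationary models the threshold disappears if the prediction is shrunk slightly towards the prior. Finally, we find the optimal exponent for prediction under unbounded loss functions.

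**Key Words:** almost sure convergence, Bayesian prediction, prequential analysis, resolvability index.

**JEL Classification:** C11, C44, C53.

## 1 Introduction

A forecaster is judged on the one history that occurs, whereas the basic guarantee for Bayesian forecasts is an average over histories. That guarantee says that the expected total relative entropy is at most the unstandardized resolvability index (Barron, 1998). It is Theorem 1 of Sancetta (2007), and the other results of that paper build on it. Section 1.2 of the same paper points out that the prequential approach (Dawid, 1984) calls for almost sure convergence, which its method does not deliver.

The closest almost sure results use assumptions of another kind. For iid data, Walker (2004, Theorem 3) requires a summability condition on the variances of the predictive log-likelihood ratios. For finite alphabets, Ryabko and Hutter (2006; see also Ryabko, 2020, Section 7.3) require the predictor to give every string of length $T$ at least $c_T$ times its true probability, where $\sum_T(\ln c_T)^2/T^2<\infty$. Both conditions are only shown to be sufficient.

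The resolvability index involves only first moments of log-likelihood ratios, and it gives no such bound on individual paths. We ask exactly what it implies along the path. Theorem 1 answers this for a whole range of rates, and shows that the answer depends on the dependence structure of the data, although the bound in expectation does not.

The rest of this section fixes notation. Section 2 states the results, with related work discussed after each one. Section 3 comments on the conditions, and the appendix contains the proofs.

### 1.1 Background and Notation

Let $(Z_t)_{t\ge1}$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, which may also contain regressors and initial values. Under $P_\theta$, $\theta\in\Theta$, the variable $Z_t$ has a jointly measurable conditional density $p_\theta(z|\mathcal F_{t-1})$ with respect to a sigma finite measure $\mu$. For a prior probability $w$, the Bayesian prediction is
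$$p_w(z|\mathcal F_{t-1})=\int p_\theta(z|\mathcal F_{t-1})\,w(d\theta|\mathcal F_{t-1}),\qquad w(d\theta|\mathcal F_t)\propto\prod_{s\le t}p_\theta(Z_s|\mathcal F_{s-1})\,w(d\theta).$$
A prediction $Q$ with densities $q$ incurs the losses
$$D_t(P_\theta\|Q):=\mathbb E^\theta_{t-1}\ln\frac{p_\theta(Z_t|\mathcal F_{t-1})}{q(Z_t|\mathcal F_{t-1})},\qquad D_{1,T}:=\sum_{t=1}^TD_t,$$
where $\mathbb E^\theta_{t-1}$ is expectation under $P_\theta$ given $\mathcal F_{t-1}$. Put
$$B_T(\theta,\delta):=\{\theta':\mathbb E^\theta D_{1,T}(P_\theta\|P_{\theta'})\le\delta\},\qquad R_T(\theta):=\inf_{\delta>0}\{\delta-\ln w(B_T(\theta,\delta))\}.$$
Theorem 1 of Sancetta (2007) rests on the bound
$$\mathbb E^\theta D_{1,T}(P_\theta\|P_w)\le R_T(\theta),\tag{1}$$
which gives universality in $L_1$ whenever $\sup_\theta R_T(\theta)=o(T)$.

**Definition 1** *A prediction $Q$ is strongly universal at $\theta$ if $D_{1,T}(P_\theta\|Q)/T\to0$, $P_\theta$-a.s.*

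**Definition 2** *A model is stationary if $p_\theta(z|\mathcal F_{t-1})=p_\theta(z|W_t)$, where $W_t$ is $\mathcal F_{t-1}$-measurable and $(W_t,Z_t)_{t\ge1}$ is strictly stationary under each $P_\theta$. It is iid if these pairs are iid under each $P_\theta$.*

The variable $W_t$ may contain lags and exogenous regressors, or it may be absent. No ergodicity or mixing is assumed. In a stationary model, $\mathbb E^\theta D_{1,T}(P_\theta\|P_{\theta'})=T\kappa(\theta,\theta')$, where $\kappa(\theta,\theta'):=\mathbb E^\theta D_1(P_\theta\|P_{\theta'})$.

### 1.2 Comparing Two Rates

A *rate function* is a continuous, strictly increasing map $g$ of $[1,\infty)$ onto itself such that $g(T)/T$ is non-increasing. We use a rate function $g$ to bound $R_T$, and a rate function $b$ as the candidate almost sure rate. For $j\ge1$ define
$$\tau_j:=g^{-1}(2^j),\qquad n_j:=b^{-1}(2^j),\qquad \rho_j:=\frac{2^j}{\tau_j},\qquad x_j:=\frac{n_j}{\tau_j},\qquad y_j:=\frac{2^j}{b(\tau_j)}.$$
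Thus $x_j$ and $y_j$ compare the two graphs horizontally and vertically, while $\rho_j$ is the value of $g(T)/T$ at $T=\tau_j$.

**Condition 1** *$g$ and $b$ are rate functions, $g(T)/T\to0$, and $\tau_{j+1}\le\Lambda\tau_j$ for some constant $\Lambda$. The sequences $x_j$ and $y_j$ are non-increasing.*

A *run* is a non-empty set of the form $I_m:=\{j\ge1:2^{-m-1}<\rho_j\le2^{-m}\}$, $m\ge0$. The runs partition the positive integers into finite intervals. The length $|I|$ of a run counts the doublings of $g$ while $g(T)/T$ stays in one dyadic range. We write $I(j)$ for the run containing $j$, and $x_I,\rho_I$ for the values of $x_j,\rho_j$ at $j=\min I$.

Since $g(T)/T$ and $b(T)/T$ are non-increasing, $\tau_{j+1}\ge2\tau_j$ and $n_{j+1}\ge2n_j$. In particular $x_j/\rho_j=n_j/2^j$ is non-decreasing. Hence
$$\rho_I/2\le\rho_j\le\rho_I,\qquad x_I/2\le x_j\le x_I\qquad(j\in I).\tag{2}$$

## 2 Universality Results

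### 2.1 Almost Sure Rates for Probability Forecasts

The following is the main result. Sums over $I$ extend over all runs.

**Theorem 1** *Suppose Condition 1 holds. Associate a test with each class of models:*

| Class | Test |
|---|---|
| (A) all models | $\sum_jy_j<\infty$ |
| (S) stationary models | $\sum_Ix_I\ln(1+\lvert I\rvert)<\infty$ |
| (I) iid models | $\sum_Ix_I<\infty$ and $y_j\ln j\to0$ |

*If the test holds, then for every model in the class, every prior, and every $\theta$ with $R_T(\theta)=O(g(T))$,*
$$D_{1,T}(P_\theta\|P_w)=o(b(T))\qquad P_\theta\text{-a.s.}$$
*If the test fails, there are a model in the class, a prior and a parameter $\theta_0$ such that $\sup_\theta R_T(\theta)=O(g(T))$ and*
$$\limsup_{T\to\infty}\frac{D_{1,T}(P_{\theta_0}\|P_w)}{b(T)}>0\qquad P_{\theta_0}\text{-a.s.}$$

**Remark 1** *Sufficiency uses the index only at the true parameter, while the counterexamples satisfy the bound uniformly. In case (A), the counterexample defeats every prediction rule, Bayesian or not, at some parameter.*

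Say that $g$ *guarantees* a property in a class if the property holds whenever the model is in that class and $R_T(\theta)=O(g(T))$. Polynomial indices are typical of nonparametric problems, and for them the tests take a simple form.

**Corollary 1** *Let $0<a<1$ and $\beta>0$. Among all models, $g(T)=T^a$ guarantees $D_{1,T}=o(T^a(\ln T)^\beta)$ a.s. if and only if $\beta>1$. Among stationary models, or among iid models, it does so if and only if $\beta>a$.*

Taking $b(T)=T$ answers the question raised by Sancetta (2007).

**Corollary 2** *Let $g$ be as in Condition 1. Then $g$ guarantees strong universality of the Bayesian prediction*

- *among all models, if and only if $\int^\infty g(T)T^{-2}\,dT<\infty$;*
- *among stationary models, if and only if $\int^\infty g(T)(T^2\ln T)^{-1}\,dT<\infty$;*
- *among iid models, if and only if $g(T)\ln\ln T/T\to0$.*

**Example 1** *The order $T/\ln T$ passes the second test and fails the first. The order $T/(\ln\ln T\cdot\ln\ln\ln T)$ passes the third and fails the second. The order $T/\ln\ln T$ fails all three. By (1), each of these orders gives universality in $L_1$.*

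Sufficiency in case (A) is an elementary consequence of (1). Cases (S) and (I) combine the classical energy inequality for predictable increasing processes (Garsia, 1973; Dellacherie and Meyer, 1982, Ch. VI) with the maximal ergodic inequality and with a truncation argument of the kind used for Spitzer's (1956) series. For $g(T)=T^a$, the condition $\sum_Ix_I<\infty$ amounts to $\sum_Tb(T)^{-1/a}<\infty$, which resembles Feller's (1946) test for sums with infinite moments.

The counterexamples use two known ideas. Barron et al. (1999) set a prior that is thin near the truth against densities that vanish on part of the sample space. Van der Hoeven et al. (2025) and Mourtada (2025) obtain deviation lower bounds from outcomes that remain unobserved for unusually long.

### 2.2 A Finite Sample Bound

The same method gives a deviation version of (1), with no assumption on the model. For $\alpha\in(0,1)$ let
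$$R_T(\theta,\alpha):=\inf_{\delta>0}\{\delta/\alpha-\ln w(B_T(\theta,\delta))\}.$$

**Theorem 2** *With $P_\theta$-probability at least $1-16\alpha$,*
$$D_{1,T}(P_\theta\|P_w)\le4\ln(e/\alpha)\,[R_T(\theta,\alpha)+\ln(e/\alpha)].$$

This covers parametric models, whose logarithmic index falls outside Condition 1.

**Corollary 3** *In a stationary model, $R_T(\theta)=O(\ln T)$ implies $D_{1,T}(P_\theta\|P_w)=O(\ln T\cdot\ln\ln\ln T)$ a.s. The last $O$ cannot be replaced by $o$, even among iid models.*

High probability bounds in relative entropy are known for suitably modified sequential estimators (van der Hoeven et al., 2023) and for finite alphabets (van der Hoeven et al., 2025; Mourtada, 2025). Theorem 2 concerns the unmodified Bayesian prediction with dependent data.

### 2.3 Shrinking the Prediction towards the Prior

For $\lambda\in(0,1/2]$, keep the usual posterior but predict with
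$$q(z|\mathcal F_{t-1}):=(1-\lambda t^{-2})\,p_w(z|\mathcal F_{t-1})+\lambda t^{-2}\int p_\theta(z|\mathcal F_{t-1})\,w(d\theta).\tag{3}$$

**Theorem 3** *In every model, $D_{1,T}(P_\theta\|Q)\le D_{1,T}(P_\theta\|P_w)+4\lambda$. In a stationary model, $Q$ is strongly universal at every $\theta$ such that $R_T(\theta)=o(T)$.*

So, for stationary models, Sancetta's original condition yields almost sure convergence at an arbitrarily small additive cost in (1). By Corollary 2 some modification of Bayes rule is needed for this. By Remark 1 no modification works for all models.

Mixing with a reference density to bound log-likelihood ratios is an established device (Barron et al., 1992; van der Hoeven et al., 2023). Sancetta (2007, eq. 11) shrinks the posterior itself, in order to track breaks.

### 2.4 Predictions under Arbitrary Loss Functions

Let $\mathcal L\ge0$ be a loss function, and let $\mathbb E^w_{t-1}$ denote integration over $Z_t$ against $p_w(\cdot|\mathcal F_{t-1})$. Let $f_t(\theta)$ and $f_t(w)$ be measurable minimizers of $\mathbb E^\theta_{t-1}\mathcal L(Z_t,f)$ and $\mathbb E^w_{t-1}\mathcal L(Z_t,f)$, respectively. Define
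$$e_t:=\mathbb E^\theta_{t-1}[\mathcal L(Z_t,f_t(w))-\mathcal L(Z_t,f_t(\theta))],$$
$$m_t:=\mathbb E^\theta_{t-1}\mathcal L(Z_t,f_t(w))^r+\mathbb E^w_{t-1}\mathcal L(Z_t,f_t(\theta))^r.$$

**Theorem 4** *Let $1<r\le2$. Whenever the $m_t$ are finite,*
$$\frac1T\sum_{t\le T}e_t\le\Big(\frac1T\sum_{t\le T}m_t\Big)^{1/r}\Big(\frac{2D_{1,T}(P_\theta\|P_w)}T\Big)^{(r-1)/r}.\tag{4}$$
*If $\mathbb E^\theta m_t\le M$ for all $t$, the left side has expectation at most $M^{1/r}(2R_T(\theta)/T)^{(r-1)/r}$. No prediction rule attains a larger exponent in general.*

Theorem 2 of Sancetta (2007) has exponent $(r-1)/(2r)$ under the same moment condition, read uniformly in $t$ and $\theta$ as its proof requires. Theorem 4 doubles this exponent for $r\le2$. For $r>2$, applying it with second moments gives the exponent $1/2$, as for bounded losses (Merhav and Feder, 1998; Hutter, 2003). The proof uses the one-sided form of Pinsker's inequality due to Marton (1996) and Samson (2000).

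Since (4) holds path by path, it also transfers Theorem 1. If $\sum_{t\le T}m_t=O(T)$ and $D_{1,T}=o(b(T))$ a.s., then the average excess loss is $o((b(T)/T)^{(r-1)/r})$ a.s.

## 3 Discussion

### 3.1 Remarks on Condition 1

The bound on $\tau_{j+1}/\tau_j$ says that $g$ doubles whenever time is multiplied by $\Lambda$. It holds for every rate function that is regularly varying with index in $(0,1]$. Monotonicity of $x_j$ and $y_j$ prevents $b$ from oscillating relative to $g$, and is automatic for $b(T)=T$. These are restrictions on the two envelopes, not on $R_T(\theta)$ itself.

### 3.2 Why the Tests Differ

A large loss becomes possible when the parameters near the truth fit the sample unusually badly. With arbitrary dependence, this can happen afresh at each doubling of $g$. In a stationary model, one information neighborhood serves for an entire run, and one maximal inequality controls its fit throughout.

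However, a stationary spell of bad fit can last for the whole run. It then offers about $|I|$ opportunities for an exponentially distributed excess loss, and the largest of these accounts for the factor $\ln(1+|I|)$. With independent data, the expected number of badly fitting scales in a run is bounded, and this factor disappears from the series.

### 3.3 Further Remarks

Theorem 1 describes the worst case in each class, and a particular model may converge faster. All the results assume $\theta\in\Theta$. Autoregressions with a unit root belong to class (A).

The counterexample for (S) uses an exogenous regressor, which is a mixing Markov process. In the counterexamples for (A) and (I), the regressors can be recorded as part of the observations. Their law does not depend on $\theta$, so this changes neither the posterior nor the bounds proved below.

## A Appendix: Proofs

The proofs use two lemmata, which are stated and proved in Section A.1. Once $\theta$ is fixed, we drop it from $P$ and $\mathbb E$.

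**Notation 1** Set $A_t:=D_{1,t}(P_\theta\|P_w)$ and
$$X_t:=\sum_{s\le t}\ln\frac{p_\theta(Z_s|\mathcal F_{s-1})}{p_w(Z_s|\mathcal F_{s-1})}.$$
For a set $B$ with $c:=-\ln w(B)<\infty$, let $w_B$ be $w$ conditioned on $B$, and put
$$Y_t:=\int\ln\frac{p_\theta(Z_t|\mathcal F_{t-1})}{p_{\theta'}(Z_t|\mathcal F_{t-1})}\,w_B(d\theta'),\qquad \kappa_t:=\mathbb E_{t-1}Y_t\ge0,\qquad H_t:=\kappa_t+2(Y_t-1)^+.$$
Let $K_t:=\sum_{s\le t}\kappa_s$ and $M_t:=\sum_{s\le t}(Y_s-\kappa_s)$. For $v>0$, define the stopping time
$$\sigma(B,v):=\inf\{t\ge0:\ K_{t+1}>v\ \text{ or }\ M_t>v\ \text{ or }\ X_t<-v\}.$$

**Proof.** [Theorem 1, sufficiency]

*Case (A).* By (1), $\sum_j\mathbb EA_{\lfloor\tau_{j+1}\rfloor}/b(\tau_j)$ is at most a constant times $\sum_jy_j$. Hence $A_{\lfloor\tau_{j+1}\rfloor}/b(\tau_j)\to0$ a.s. Monotonicity of $A$ and $b$ gives the claim.

*Estimates for (S) and (I).* For a run $I$ with first element $i$, take $\delta$ nearly attaining $R_{\lceil\tau_i\rceil}(\theta)$. This gives a set $B_I$ with
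$$-\ln w(B_I)\le C_12^i,\qquad\sup_{\theta'\in B_I}\kappa(\theta,\theta')\le C_1\rho_I,$$
where $C_1\ge1$ does not depend on $I$. For $j\in I$, put $v_j:=12C_12^j$ and $\sigma_j:=\sigma(B_I,v_j)$.

The variables $H_t$ attached to $B_I$ are stationary, and iid in case (I). By Lemma 1(a), their mean is at most $\bar H:=3C_1\rho_I$. By (2), $\tau_j\bar H\le v_j/2$. For an integer $N\le\tau_j$ we have $\mathbb EK_N\le v_j/6$, so Lemma 1(a) gives
$$\{\sigma_j<N\}\subseteq\Big\{\sum_{t\le N}H_t>v_j\Big\}\quad\text{outside an event of probability at most }3/v_j\le2^{-j}.\tag{5}$$
By Markov's inequality,
$$P(\sigma_j<N)\le N/\tau_j+2^{-j},\tag{6}$$
and this is trivially true for $N>\tau_j$ as well.

Now let $0<u\le1$ and take integers $0\le t_j\le u\tau_j$ for $j\in I$. If $\sum_{t\le t_j}H_t>v_j$, then the average of these $t_j$ terms exceeds $2\bar H/u$. The maximal ergodic inequality states that $P(\sup_NN^{-1}\sum_{t\le N}H_t>h)\le\mathbb EH_1/h$. Together with (5), it gives
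$$P(\sigma_j<t_j\text{ for some }j\in I)\le u+\sum_{j\in I}2^{-j}.\tag{7}$$
Again the bound is trivial for $u>1$.

In case (I), the sum of the probabilities can be bounded too. If $\sum_{t\le t_j}H_t>v_j$, then $\sum_{t\le t_j}(H_t\wedge v_j)\ge v_j$. The latter sum has mean at most $v_j/2$. By Chebyshev's inequality, the event has probability at most
$$\frac{4t_j\,\mathbb E(H_1\wedge v_j)^2}{v_j^2}\le\frac{2u}{\bar H}\,\mathbb E\frac{(H_1\wedge v_j)^2}{v_j}.$$
Because the $v_j$ double, $\sum_j(h\wedge v_j)^2/v_j\le4h$ for all $h\ge0$. Thus, for $u\le1$,
$$\sum_{j\in I}P(\sigma_j<t_j)\le8u+\sum_{j\in I}2^{-j}.\tag{8}$$

Put $N_k:=\lfloor n_k\rfloor$. Since $b(T)\ge2^{k-1}$ for $T\ge n_{k-1}$, it suffices to prove that $A_{N_k}=o(2^k)$ a.s. Define
$$U_{j,k}:=(A_{\sigma_{j+1}\wedge N_k}-A_{\sigma_j\wedge N_k})^+.$$
With $\gamma:=1/(96C_1)$, Lemma 1(b) shows that for every $u>0$,
$$P(U_{j,k}>u2^j)\le e^{1-\gamma u}P(\sigma_j<N_k),\qquad P(A_{\sigma_j}>u2^j)\le e^{1-\gamma u}.\tag{9}$$
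For the second bound, start at time zero and let the horizon tend to infinity. Finally, for $j'\le j''$, telescoping gives
$$A_{N_k}\le A_{\sigma_{j'}}+\sum_{j=j'}^{j''-1}U_{j,k}\qquad\text{on }\{\sigma_{j''}\ge N_k\}.\tag{10}$$
This does not require the $\sigma_j$ to be ordered.

*Case (S).* Put $s_I:=x_I(1+\ln|I|)$, so that $\sum_Is_I<\infty$. Let $\ell_k:=k-\min I(k)+1$ be the position of $k$ in its run. Fix $G\ge16/\gamma^2$, and let $d_k$ be the least integer such that
$$2^{d_k}\ge G(1+\ln\ell_k).$$
Since $\ell_k\le k$, we have $k-d_k\to\infty$.

We claim that, for $j=k-d_k\ge1$,
$$n_k\le C_G\,s_{I(j)}\,\tau_j,$$
where $C_G$ does not depend on $k$. Indeed, $n_k=x_k\tau_k\le x_{I(j)}\tau_k$. If $j\in I(k)$, then (2) gives $\tau_k/\tau_j\le2^{d_k+1}\le4G(1+\ln|I(j)|)$. Otherwise $\ell_k\le d_k$. Then $2^{d_k}\le2G(1+\ln d_k)$, which bounds $d_k$ in terms of $G$, and $\tau_k/\tau_j\le\Lambda^{d_k}$. This proves the claim.

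Apply (7) with $u=C_Gs_I$ and $t_j=\lfloor u\tau_j\rfloor$. By the Borel-Cantelli lemma, almost surely
$$\sigma_{k-d_k}\ge N_k\quad\text{for all large }k.\tag{11}$$

For $d_k<i<k$, put $u_{i,k}:=2^{(i+d_k)/2}/\sqrt G$. This number is at least $2^{i/2}$, and also at least $\sqrt G\ln\ell_k$. Therefore
$$e^{-\gamma u_{i,k}}\le\ell_k^{-2}\exp(-\gamma2^{i/2}/2).$$
By (6) and (9),
$$\sum_{d_k<i<k}P(U_{k-i,k}>u_{i,k}2^{k-i})\le\frac e{\ell_k^2}\sum_{i\ge1}(\Lambda^ix_k+2^{i-k})\exp(-\gamma2^{i/2}/2)\le C\,\frac{x_k+2^{-k}}{\ell_k^2}.$$
This is summable in $k$, because $\sum_{k\in I}x_k\ell_k^{-2}\le2x_I$. Hence only finitely many of these events occur. By (10) and (11), almost surely for large $k$,
$$A_{N_k}\le A_{\sigma_1}+\frac{2^k}{\sqrt G}\sum_{i>d_k}2^{-(i-d_k)/2}\le A_{\sigma_1}+\frac{3\cdot2^k}{\sqrt G}.$$
By (9), $A_{\sigma_1}<\infty$ a.s. Let $G\to\infty$ along the integers.

*Case (I).* Let $j_k$ be the least $j$ with $\tau_j\ge n_k$. Then $j_k\to\infty$. For large $k$ we have $b(\tau_{j_k-1})\le2^k$, that is, $2^{j_k-1}\le y_{j_k-1}2^k$. Since $y_j\ln j\to0$, it follows that
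$$2^{j_k}\ln j_k=o(2^k),\qquad k-j_k\to\infty.$$
By (9) and the Borel-Cantelli lemma, $A_{\sigma_j}\le(2/\gamma)2^j\ln j$ for all large $j$. Thus $A_{\sigma_{j_k}}=o(2^k)$ a.s.

Fix $i\ge1$. If $j=k-i\ge j_k$, then $N_k\le\min\{1,\Lambda^ix_{I(j)}\}\tau_j$. Summing (8) over the runs gives
$$\sum_{k:\,k-i\ge j_k}P(\sigma_{k-i}<N_k)\le8\Lambda^i\sum_Ix_I+1\le C\Lambda^i.$$
In particular, for each fixed $d\ge1$, almost surely $\sigma_{k-d}\ge N_k$ for all large $k$. Moreover, by (9),
$$\sum_{i\ge1}\ \sum_{k:\,k-i\ge j_k}P(U_{k-i,k}>2^{k-i/2})\le\sum_{i\ge1}C\Lambda^i\exp(1-\gamma2^{i/2})<\infty.$$
Now (10) shows that, almost surely for large $k$,
$$A_{N_k}\le A_{\sigma_{j_k}}+2^k\sum_{i>d}2^{-i/2}.$$
Let $d\to\infty$. ■

**Proof.** [Theorem 1, necessity]

*Case (A).* Suppose $\sum_jy_j=\infty$. Let $J_j:=\lceil e^{b(\tau_j)}\rceil$ and $\Theta:=\prod_j\{1,\dots,J_j\}$. Let the $\xi_j$ be independent Bernoulli regressors with means $\min\{1,y_j\}$, where $\xi_j$ is revealed just before time $\lfloor\tau_j\rfloor$. Set $Z_t=0$ unless $t=\lfloor\tau_j\rfloor$ and $\xi_j=1$. In that case, draw $Z_t$ from the equal mixture of the point mass at $\theta_j$ and the uniform law on $\{1,\dots,J_j\}$.

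Between any two parameters, the expected relative entropy at time $\lfloor\tau_j\rfloor$ is at most $\min\{1,y_j\}\ln(2J_j)\le2^j+2$. Hence $\sup_\theta R_T(\theta)=O(g(T))$ for every prior.

Fix any prediction $Q$, and draw the $\theta_j$ independently and uniformly. Condition on the regressors, on $\theta_1,\dots,\theta_{j-1}$, and on the observations before $t=\lfloor\tau_j\rfloor$. With conditional probability at least $1/2$, the prediction gives the point $\theta_j$ mass at most $2/J_j$. If also $\xi_j=1$, then
$$D_t(P_\theta\|Q)\ge\tfrac12\ln(J_j/2)-\ln2\ge b(t)/2-2.$$
Almost surely infinitely many $\xi_j$ equal one. By Lévy's conditional Borel-Cantelli lemma, the display therefore holds infinitely often, almost surely. Fubini's theorem gives a fixed parameter with the same property.

*Preparation for (I) and (S).* We apply Lemma 2 three times. The stages are labelled by integers $k$ that are at least four apart. For $u\ge2$, let $\langle u\rangle\in[u/2,u]$ be the largest even integer not exceeding $u$. Either choice $T_k=\langle\tau_k\rangle$ or $T_k=\langle n_k\rangle$ then grows by a factor of at least eight from stage to stage. In each application $b(T_k)=O(h_kL_k)$, so the lemma gives the required conclusion.

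Two observations will be used. First, by the definition of runs,
$$\sum_{I:\,\max I\ge i}\rho_I\le4\rho_i.\tag{12}$$
Second, call $\{k\in I:2k\ge\min I+\max I\}$ the upper half of $I$. Its elements satisfy $|I|\le2k$. If one of them has $x_k<k2^{-k}$, then $x_I\ln(1+|I|)\le2k2^{-k}\ln(1+2k)$. Such runs contribute a finite amount to both series over $I$, and we discard them in the second and third constructions. In the upper half of every remaining run,
$$k/\langle n_k\rangle\le2\rho_k\le2\rho_i\qquad(i\le k).\tag{13}$$

*First construction: $y_j\ln j\not\to0$.* There is $\varepsilon>0$ such that $y_m\ln m\ge2\varepsilon$ for infinitely many $m$. For large such $m$, monotonicity gives $y_k\ln k\ge\varepsilon$ throughout $[m/2,m]$. Take as stages the multiples $k$ of four with $y_k\ln k\ge\varepsilon$. Their reciprocals have infinite sum.

Use no regressor, let each stage form its own group, and let $\Gamma_k$ be the sure event. Put
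$$a_i=4\rho_i,\qquad T_k=\langle\tau_k\rangle,\qquad L_k=2^k,\qquad h_k=\ln k.$$
For $i\le k$ we have $a_iT_k/2\ge2^k$ and $h_k/T_k\le2\rho_i$. So Lemma 2 applies and yields an iid model. Also $b(T_k)\le2^k/y_k\le h_kL_k/\varepsilon$.

*Second construction: $\sum_Ix_I=\infty$.* Take as stages the indices $k=\max I$ in a residue class modulo four on which $\sum x_k=\infty$. Such a class exists by (2). Each stage forms its own group. Let $W_t=(\xi_t^k)_k$, where the $\xi_t^k$ are independent Bernoulli variables with means $1/\tau_k$. Put
$$a_i(W_t)=\sum_{\text{stages }k\ge i}2^k\xi_t^k,\qquad T_k=\langle n_k\rangle,\qquad L_k=2^k,\qquad h_k=1.$$
Let $\Gamma_k$ be the event that $\xi_t^k=1$ for some $t\le T_k/2$.

Hypothesis (i) of Lemma 2 follows from (12), and (iii) from (13) and the definition of $\Gamma_k$. Hypothesis (iv) holds because $P(\Gamma_k)\ge1-e^{-x_k/4}$. The model is iid, and $b(T_k)\le h_kL_k$. This completes case (I).

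*Third construction: the test in (S) fails.* Since iid models are stationary, we may assume that the test in (I) holds. Runs of bounded length then contribute a finite amount to the series in (S), so we keep only runs longer than a large constant.

For each such run $I$, form a group from the multiples of four in its upper half. Let $h_I$ be the logarithm of the size of this group. For long runs,
$$1\le\tfrac12\ln(1+|I|)\le h_I\le\ln|I|.$$
Thus $\pi_I:=x_Ih_I$ has infinite sum.

We also have $\pi_I\to0$. Indeed, if $y_j\le1$ then $n_j\le\tau_j$, so $b(\tau_j)/\tau_j\le2^j/n_j$, which says that $x_j\le y_j$. Taking $j=\max I\ge|I|$ gives $\pi_I\le2y_j\ln j\to0$. Discard the finitely many runs with $\pi_I\ge1$.

Let $W_t=(\xi_t^I)_I$ consist of independent stationary chains on $\{0,1\}$. At each step, chain $I$ is redrawn from the Bernoulli law with mean $\pi_I$ with a small positive probability, and otherwise keeps its value. Choose that probability so small that
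$$\Gamma_I:=\{\xi_t^I=1\text{ for all }t\le n_{\max I}\}$$
has probability at least $\pi_I/2$. For a stage $k\in I$, put
$$\Gamma_k=\Gamma_I,\qquad h_k=h_I,\qquad T_k=\langle n_k\rangle,\qquad L_k=2^k/h_I,$$
and define
$$a_i(W_t)=8\sum_{I:\,\max I\ge i}\frac{\rho_I}{\pi_I}\,\xi_t^I,$$
where the sum is over the retained runs. We check the hypotheses of Lemma 2.

- We have $h_k\le L_k$, because $h_I\le k$ and $k^2\le2^k$.
- Hypothesis (i) follows from (12).
- Within a group, $L_k$ grows by a factor of sixteen. Also $L_k\ge2^{\min I+(|I|-1)/2}/\ln|I|\ge8\cdot2^{\min I}$ for long runs, which gives (ii) between groups.
- If $2^i\le L_k$, then $i\le k$, and (13) gives $h_k/T_k\le2\rho_i$. On $\Gamma_I$, (2) gives
$$\sum_{t\le T_k/2}a_i(W_t)\ge\frac{n_k}4\cdot\frac{8\rho_I}{x_Ih_I}\ge\frac{\tau_k\rho_k}{h_I}=L_k.$$
This is (iii).
- The numbers $e^{-h_k}$ sum to one over each group, and $\sum_IP(\Gamma_I)=\infty$. This is (iv).

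Finally, $b(T_k)\le2^k=h_kL_k$. ■

**Proof.** [Corollary 1] Take $b(T)=T^a(1+c\ln T)^\beta$ with $c=(1-a)/\beta$, which is a rate function. Then
$$y_j=(1+c\ln\tau_j)^{-\beta}\asymp j^{-\beta},\qquad x_j=(1+c\ln n_j)^{-\beta/a}\asymp j^{-\beta/a}.$$
Condition 1 holds. The runs have bounded length because $\rho_j$ decreases geometrically. Apply Theorem 1. ■

**Proof.** [Corollary 2] For $b(T)=T$ we have $x_j=y_j=\rho_j$, so $\sum_Ix_I<\infty$ always. Since $2\le\tau_{j+1}/\tau_j\le\Lambda$, we have $\ln\tau_j\asymp j$, and $g(T)/T\asymp\rho_j$ on $[\tau_j,\tau_{j+1}]$. The three stated conditions are therefore equivalent to $\sum\rho_j<\infty$, $\sum\rho_j/j<\infty$ and $\rho_j\ln j\to0$, respectively. Only the second still needs to be identified with its test.

Let $S_m:=|I_0|+\dots+|I_m|$, with empty sets allowed. Changing the order of summation gives
$$\sum_j\frac{\rho_j}j\asymp\sum_m2^{-m}\sum_{j\le S_m}\frac1j\asymp\sum_m2^{-m}\ln(1+S_m).$$
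Moreover, $\ln(1+|I_m|)\le\ln(1+S_m)\le\sum_{l\le m}\ln(1+|I_l|)$. So the last series is within a factor of two of $\sum_m2^{-m}\ln(1+|I_m|)$, which is comparable to the series in (S). ■

**Proof.** [Theorem 2] Take $B=B_T(\theta,\delta)$ with positive prior mass, and put $v=\delta/\alpha-\ln w(B)+\ln(e/\alpha)$. Then $v\ge1$ and $\mathbb EK_T\le\delta\le\alpha v$. By Lemma 1(a) and Markov's inequality,
$$P(\sigma<T)\le3\alpha+11\alpha+\alpha.$$
By Lemma 1(b) with $\nu=0$, $P(A_{\sigma\wedge T}>4v\ln(e/\alpha))\le\alpha$. Add these bounds and let $\delta$ run through a minimizing sequence. ■

**Proof.** [Corollary 3] By stationarity, $B_{T'}(\theta,\delta)=B_T(\theta,\delta T/T')$, so $R_T(\theta,\alpha)\le R_{\lceil T/\alpha\rceil}(\theta)$. Apply Theorem 2 with $T=2^{2^j}$ and $\alpha=j^{-2}$. By the Borel-Cantelli lemma, $A_T=O(2^j\ln j)$ along this sequence. Monotonicity gives the bound for all $T$.

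For sharpness, use the first construction above with $g(T)=1+\ln T$ and all multiples of four as stages. Lemma 2 does not need the constant $\Lambda$. It gives $A_{T_k}\ge2^k(\ln k)/10$ infinitely often, where $\ln T_k\sim2^k$. ■

**Proof.** [Theorem 3] The first claim follows from $q\ge(1-\lambda t^{-2})p_w$ and $-\sum_t\ln(1-\lambda t^{-2})\le4\lambda$.

For the second, $R_T(\theta)=o(T)$ implies that $B=\{\theta':\kappa(\theta,\theta')\le\varepsilon\}$ has positive prior mass for every $\varepsilon>0$. By (14) below and the ergodic theorem, $\limsup X_T/T$ is bounded above by a variable with mean at most $\varepsilon$. It is also non-negative, because the supermartingale $e^{-X_T}$ is a.s. bounded. Hence it equals zero a.s. With $\zeta_t:=\ln[p_\theta(Z_t|\mathcal F_{t-1})/q(Z_t|\mathcal F_{t-1})]$, we obtain
$$\limsup_T\frac1T\sum_{t\le T}\zeta_t\le0\quad\text{a.s.}$$

Let $V_t:=\ln^+[p_\theta(Z_t|W_t)/\int p_{\theta'}(Z_t|W_t)w(d\theta')]$. This sequence is stationary. It is integrable, since $V_t\le c+Y_t^+$ by Jensen's inequality. By (3), $\zeta_t\le\ln(t^2/\lambda)+V_t$.

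Fix $u>0$ and put $\zeta_t':=\min\{\zeta_t,\ln(t^2/\lambda)+u\}$. As $\mathbb Ee^{-\zeta_t}\le1$, we have $\mathbb E(\zeta_t^-)^2\le2$, and so $\sum_t\mathbb E(\zeta'_t)^2/t^2<\infty$. The martingale strong law gives $T^{-1}\sum_{t\le T}(\zeta_t'-\mathbb E_{t-1}\zeta_t')\to0$ a.s. Since $\zeta_t'\le\zeta_t\le\zeta_t'+(V_t-u)^+$,
$$\limsup_T\frac{D_{1,T}(P_\theta\|Q)}T\le\lim_T\frac1T\sum_{t\le T}\mathbb E_{t-1}(V_t-u)^+.$$
The summands on the right are a fixed function of $W_t$. By the ergodic theorem, the limit exists and has mean $\mathbb E(V_1-u)^+$. Let $u\to\infty$. ■

**Proof.** [Theorem 4] Fix $t$. Let $p$ and $q$ be the true and Bayesian conditional densities, and let $l_\theta$ and $l_w$ be the losses of the two actions as functions of $z$. Finiteness of $m_t$ and optimality make both losses integrable under both densities. Also $\int(l_w-l_\theta)q\,d\mu\le0$. Hence
$$e_t\le\int(l_w-l_\theta)(p-q)\,d\mu\le\int F\phi\,(p\vee q)\,d\mu,$$
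where $F:=l_w1_{\{p>q\}}+l_\theta1_{\{p\le q\}}$ and $\phi:=|p-q|/(p\vee q)\in[0,1]$.

We have $\int F^r(p\vee q)\,d\mu\le m_t$. Taylor's theorem in $p$ gives $p\ln(p/q)-p+q\ge(p-q)^2/(2(p\vee q))$. Since $r/(r-1)\ge2$,
$$\int\phi^{r/(r-1)}(p\vee q)\,d\mu\le\int\phi^2(p\vee q)\,d\mu\le2D_t.$$
Hölder's inequality yields $e_t\le m_t^{1/r}(2D_t)^{(r-1)/r}$. A second application, over $t$, gives (4). A third, together with (1), gives the bound in expectation.

For optimality, fix $T\ge2$ and take $\Theta=\{1,2\}$ with the uniform prior. Let the $Z_t$ be iid, equal to $\theta$ with probability $1/T$ and to $0$ otherwise. For $f\in\{1,2\}$, let $\mathcal L(z,f)=T^{1/r}1_{\{z\notin\{0,f\}\}}$. Then $R_T\le\ln2$ and $m_t\le2$, and the wrong action has excess loss $T^{-(r-1)/r}$.

Under either parameter, the first $T-1$ observations all vanish with probability at least $1/e$. On this history, each action is wrong for one of the two parameters. So every rule has expected average excess loss at least $T^{-(r-1)/r}/(2e)$ under one of them. ■

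### A.1 Technical Lemmata

**Lemma 1** *In Notation 1, suppose that $\mathbb EK_N<\infty$ and $v\ge c$. Write $\sigma=\sigma(B,v)$.*

*(a) We have $\mathbb EH_t\le3\mathbb E\kappa_t$. Outside an event of probability at most $11\,\mathbb EK_N/v^2+e^{-v}$, the inequality $\sigma<N$ implies $\sum_{t\le N}H_t>v$.*

*(b) For every stopping time $\nu$ and every $u>0$,*
$$P(A_{\sigma\wedge N}-A_{\nu\wedge N}>u)\le P(\nu<N)\,e^{1-u/(4v)}.$$

**Proof.** [Lemma 1] The product of the Bayesian predictive densities is the marginal likelihood. Restricting the prior to $B$ and applying Jensen's inequality gives
$$X_t\le c+K_t+M_t.\tag{14}$$
The process $e^{-X_t}$ is a non-negative supermartingale starting at one. Also $\mathbb E_{t-1}e^{-Y_t}\le1$, again by Jensen's inequality. It follows that $X_t$ and $Y_t$ are integrable for $t\le N$, and that $M_t$ and $X_t-A_t$ are martingales up to time $N$. Taking expectations in (14) proves (1) in the present setting.

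(a) Let $\varphi(y):=y-1+e^{-y}$, so that $\mathbb E_{t-1}\varphi(Y_t)\le\kappa_t$. We have
$$(y-1)^+\le\varphi(y),\qquad(y\wedge1)^2\le e\,\varphi(y).$$
The second inequality holds because $\varphi(y)/y^2=\int_0^1(1-s)e^{-sy}ds$ is decreasing, $\varphi(1)=1/e$, and $\varphi$ increases on $[1,\infty)$. The first inequality gives the bound on $\mathbb EH_t$.

Let $M_t'$ be the martingale with increments $(Y_t\wedge1)-\mathbb E_{t-1}(Y_t\wedge1)$. Then $M_t\le M_t'+\sum_{s\le t}(Y_s-1)^+$. The maximal inequalities of Kolmogorov and Ville give
$$P\big(\max_{t\le N}M_t'>v/2\big)\le4e\,\mathbb EK_N/v^2,\qquad P\big(\min_{t\le N}X_t<-v\big)\le e^{-v}.$$
Outside these two events, $\sigma<N$ forces $K_N>v$ or $\sum_{t\le N}(Y_t-1)^+>v/2$. Either implies $\sum_{t\le N}H_t>v$.

(b) Put $\sigma':=\sigma\wedge N$. The definition of $\sigma$ ensures that $K_{\sigma'}\le v$. For any stopping time $\nu'\le\sigma'$, optional sampling and (14) give, on $\{\nu'<\sigma'\}$,
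$$\mathbb E[A_{\sigma'}-A_{\nu'}|\mathcal F_{\nu'}]=\mathbb E[X_{\sigma'}|\mathcal F_{\nu'}]-X_{\nu'}\le c+v+M_{\nu'}-X_{\nu'}\le4v.\tag{15}$$

The rest is the classical energy argument. Let $U:=(A_{\sigma'}-A_{\nu\wedge N})^+$. For $u\ge0$, let $\nu_u$ be the first $t$ with $\nu\le t<\sigma'$ and $A_{t+1}-A_\nu>u$. Set $\nu_u=\sigma'$ if there is no such $t$. This is a stopping time because $A$ is predictable.

We have $\{\nu_u<\sigma'\}=\{U>u\}$, and on this event $A_{\nu_u}-A_\nu\le u$. Thus (15) implies
$$F(u):=\mathbb E(U-u)^+\le4v\,P(U>u).$$
The function $F$ is absolutely continuous, with $F'(u)=-P(U>u)$ almost everywhere. Hence
$$F(u)\le F(0)e^{-u/(4v)}\le4v\,P(\nu<N)\,e^{-u/(4v)}.$$
For $u\ge4v$, the claim follows from $4vP(U>u)\le F(u-4v)$. For smaller $u$, it follows from $P(U>0)\le P(\nu<N)$. ■

**Lemma 2** *Let $g$ be a rate function with $g(T)/T\to0$. Let $(W_t)$ be stationary, and let $a_1\ge a_2\ge\dots\ge0$ be measurable functions. For each stage $s=1,2,\dots$, let $T_s$ be a positive even integer and let $1\le h_s\le L_s$. Divide the stages into finite consecutive groups. Let $\Gamma_s$ be events determined by $(W_t)$, which coincide within each group and are independent across groups. Suppose that, for some constant $C$:*

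*(i) $\mathbb Ea_i(W_1)\le C\rho_i$ for all $i$;*

*(ii) $T_{s+1}\ge8T_s$ and $L_{s+1}\ge8L_s$;*

*(iii) whenever $2^i\le L_s$, we have $h_s/T_s\le C\rho_i$, and $\sum_{t\le T_s/2}a_i(W_t)\ge L_s$ on $\Gamma_s$;*

*(iv) the sum of $e^{-h_s}$ over each group is at most one, and $\sum_sP(\Gamma_s)e^{-h_s}=\infty$.*

*Then there are a countable stationary model, a prior and a parameter $\theta_0$ such that $\sup_\theta R_T(\theta)=O(g(T))$ and*
$$D_{1,T_s}(P_{\theta_0}\|P_w)\ge h_sL_s/10\quad\text{infinitely often, }P_{\theta_0}\text{-a.s.}$$
*The model is iid if $(W_t)$ is iid.*

**Proof.** [Lemma 2]

*The model.* Put $\eta_s:=h_s/T_s$. By (ii) and (iii), $\eta_s\to0$. An observation is a sequence of bits $Z_t=(Z_t^0,Z_t^1,\dots)$, and $\mathcal F_t$ is generated by $W_1,\dots,W_{t+1}$ and $Z_1,\dots,Z_t$. The regressors have the same law under every parameter. Given the regressors, all bits are independent. There are three kinds of parameter.

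- Under $\theta_0$, $Z_t^0=0$, and $P(Z_t^s=0)=e^{-\eta_s}$ for $s\ge1$.
- Under $\theta_i$, $i\ge1$, the only change from $\theta_0$ is that $P(Z_t^0=0|W_t)=e^{-a_i(W_t)}$.
- Under $\theta_s^*$, the only change from $\theta_0$ is that $Z_t^s=0$ always.

A dominating measure is the product of counting measure for $Z^0$ and the $\theta_0$-law of the other bits. Give $\theta_0$, $\theta_i$ and $\theta_s^*$ prior weights proportional to $0$, $e^{-2^i}$ and $e^{-L_s/2}$, respectively.

*The index.* Given $T$, let $i\ge1$ be least with $\tau_i\ge T$. Then $T\rho_i\le2^i\le2g(T)$. The parameters $\theta_{i'}$ with $1\le i'<i$, and $\theta_s^*$ with $L_s<2^i$, have prior mass at least a constant times $e^{-2^i}$. Their index is therefore $O(2^i)$.

Every other parameter $\theta$ satisfies $\kappa(\theta,\theta_i)\le2C\rho_i$. For $\theta_0$ and for $\theta_{i'}$ with $i'\ge i$, the conditional relative entropy is at most $a_i(W_t)$, because the binary relative entropy $d(p'\|p)$ is at most $d(0\|p)$ when $p'\le p$. For $\theta_s^*$ it equals $a_i(W_t)+\eta_s$, and (iii) applies. A neighborhood containing $\theta_i$ thus gives $R_T(\theta)=O(T\rho_i+2^i)=O(g(T))$, uniformly in $\theta$.

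*Events that recur.* Work under $\theta_0$. Let $\nu_s$ be the first $t$ with $Z_t^s=1$, and define
$$E_s:=\Gamma_s\cap\{\nu_s>T_s\}\cap\{\nu_{s'}\le T_s/2\text{ for all }s'<s\}.$$
Put $q_s:=P(\Gamma_s)e^{-h_s}$. By (ii),
$$\sum_{s'<s}P(\nu_{s'}>T_s/2)\le\sum_{m\ge1}e^{-8^m/2}<\tfrac12,$$
so independence gives $q_s/2\le P(E_s)\le q_s$. For $s\ne s'$, the probability of $E_s\cap E_{s'}$ is at most $q_sq_{s'}$ if the stages are in different groups, and at most $q_se^{-h_{s'}}$ otherwise. By (iv),
$$\sum_{s,s'\le n}P(E_s\cap E_{s'})\le\Big(\sum_{s\le n}q_s\Big)^2+2\sum_{s\le n}q_s.$$
The lemma of Kochen and Stone (1964) states that, if $\sum_sP(E_s)=\infty$, then
$$P(E_s\text{ i.o.})\ge\limsup_n\frac{(\sum_{s\le n}P(E_s))^2}{\sum_{s,s'\le n}P(E_s\cap E_{s'})}.$$
Here the right side is at least $1/4$. Every $\nu_s$ is finite a.s., so ignoring finitely many groups changes $\{E_s\text{ i.o.}\}$ only by a null set. By Kolmogorov's zero-one law, this event has probability one.

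*The loss on $E_s$.* Let $T_s/2<t\le T_s$. Consider the unnormalized posterior weights after $t-1$ observations, that is, the prior weights multiplied by the likelihood ratios with respect to $\theta_0$.

- The parameter $\theta_s^*$ has weight at least $e^{-L_s/2}$.
- Each $\theta_{s'}^*$ with $s'<s$ has weight zero.
- The $\theta_{s'}^*$ with $s'>s$ have total weight at most $\sum_{s'>s}e^{-L_{s'}/2+h_{s'}/8}\le\sum_{s'>s}e^{-3L_{s'}/8}\le e^{-L_s}$.
- By (iii), the $\theta_i$ have total weight at most $e^{-L_s}\sum_ie^{-2^i}+\sum_{2^i>L_s}e^{-2^i}\le3e^{-L_s}$.

So the parameters other than $\theta_s^*$ have posterior mass $\epsilon\le4e^{-L_s/2}$. The event $\{Z_t^s=1\}$ has true probability $p=1-e^{-\eta_s}$ and predictive probability $\epsilon p$. By data processing, for large $s$,
$$D_t(P_{\theta_0}\|P_w)\ge d(p\|\epsilon p)\ge p\,(\ln(1/\epsilon)-1)\ge\frac{\eta_s}2\Big(\frac{L_s}2-\ln4-1\Big).$$
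Summing over the $T_s/2$ values of $t$ gives at least $h_sL_s/10$ for large $s$. ■
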